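# The Exact Worst-Case Loss of Clipped Advantage Learning under Bounded Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped Advantage Learning (clipped AL) drops the advantage term of AL once an action gap passes a threshold, aiming to converge faster while remaining robust. However, its analysis does not include approximation errors. In this paper, we determine how much it can amplify them. Consider synchronous updates with discount $\gamma$, advantage coefficient $\alpha\in(0,1)$ and adversarial errors of size at most $\varepsilon$. Over finite MDPs with unrestricted rewards, and for every clipping ratio, the worst-case limit superior of the greedy policy's loss is exactly

$$\frac{2\varepsilon}{(1-\gamma)^2}+\frac{2\varepsilon}{1-\gamma}\sum_{n\ge1}\frac{(1-\alpha)\alpha^n}{1-\alpha^{n+1}}.$$

The series grows like $\ln\frac1{1-\alpha}$, whereas AL and value iteration each lose at most the first term. The upper bound holds for every gap-increasing operator in the family of Bellemare et al. with the same $\alpha$, so clipped AL is a least robust member of that family. With at most $m\ge2$ actions per state, the worst case stays bounded as $\alpha\to1$ if and only if $\gamma m<1$, and we find its order of growth otherwise.

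## 1 Introduction

Large action gaps can protect a greedy policy from errors in the value function (Farahmand 2011). Advantage Learning (AL) enlarges them by subtracting a fraction $\alpha$ of the current gap from each Bellman target (Baird 1999; Bellemare et al. 2016). Bellemare et al. proved that, without errors, any penalty between zero and that of AL preserves optimality. This gives a large family of operators to choose from.

Zhang, Gan, and Tan (2022) observed that AL is slow to correct an undervalued optimal action. Their clipped AL applies the AL update below a threshold on the gap and the Bellman update above it. They showed that its limiting gaps lie between those of the two operators, and argued that it balances speed against robustness.

However, these results concern exact updates. One would expect an operator that switches between two others to tolerate errors at least as well as the weaker of them. We show that this is false. An action whose penalty has just been dropped competes with better actions that still carry theirs, and a sequence of such events can lead the greedy policy through worse and worse actions.

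We study synchronous updates on finite MDPs, with arbitrary errors bounded by $\varepsilon$, and prove three results.

1. We bound the performance loss of the whole family at every iteration (Theorem 1). The bound gives clipped AL an explicit convergence rate.
2. We show that clipped AL attains the asymptotic part of this bound, including its constant, for every $\alpha$, $\gamma$ and clipping ratio (Theorem 2). Thus no asymptotic guarantee for clipped AL that is uniform over MDPs can improve on what follows from membership in the family.
3. For at most $m$ actions per state, we find the order of the worst-case loss as $\alpha\to1$. It changes at $\gamma m=1$ (Theorem 3). For $\gamma\ge1/2$, two actions already give unbounded amplification.

The MDPs in our lower bounds, including their reward ranges, depend on $\varepsilon$ and the hyperparameters. The errors are adversarial, so the results do not conflict with the good benchmark performance of clipped AL.

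## 2 Related Work

Error propagation has been studied mainly for penalties that are linear in the gap. Kozuno, Uchibe, and Doya (2017, 2019) bounded the loss of AL and its soft variants. Vieillard et al. (2020) and Kozuno et al. (2022) analyzed the equivalent KL-regularized schemes, and Gan, Zhang, and Tan (2022) treated a smoothed AL. These analyses rewrite the algorithm as an iteration on averaged quantities, and clipping breaks that identity.

Another line of work allows more general penalties. The convergence theorem of Bellemare et al. (2016) is asymptotic and has no error term. Lu, Squillante, and Wu (2018) extended it to random coefficients. The loss bound of Zhang, Gan, and Tan (2022), and its extension to bounded soft advantages by Iwaki (2025), omit update errors and depend on the gaps along the run. We know of no earlier error propagation bound for the whole family, and of no lower bound for clipped AL.

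We borrow several tools. The self-loop in our example, and the use of errors that travel along a path, come from the tight examples for approximate value iteration (Bertsekas and Tsitsiklis 1996; Scherrer and Lesner 2012). Passing from an average to the last iterate through suffix averages is a device from stochastic optimization (see Shamir and Zhang 2013). The error-free, one-step case of our inequality (9) is used in the proof of Bellemare et al.

## 3 Preliminaries

We consider finite MDPs $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\gamma\in(0,1)$ and real rewards. The available actions may depend on the state. Inequalities between vectors are entrywise, $\|\cdot\|$ is the maximum norm, and $\max f$ is the largest entry of $f$.

### 3.1 Bellman Operator

For an action value function $Q$, write $V(s)=\max_aQ(s,a)$ and let $g(s,a)=V(s)-Q(s,a)$ be the action gap. The Bellman optimality operator is $\mathcal TQ=r+\gamma PV$, with fixed point $Q^*$ and state values $V^*$. The value $V^\pi$ of a deterministic policy is the fixed point of $\mathcal T_\pi V=r_\pi+\gamma P_\pi V$.

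### 3.2 Advantage Learning

Fix $\alpha\in(0,1)$. The AL operator is $\mathcal T_{\rm AL}Q=\mathcal TQ-\alpha g$. Given a clipping ratio $c\in(0,1)$ and a reference level $Q_l$, Eq. (5) of Zhang, Gan, and Tan (2022) defines clipped AL as

$$\mathcal T_{\rm clipAL}Q=\mathcal TQ-\alpha g\cdot\mathbb I[g\le\tau],\qquad \tau(s)=(1-c)\,(V(s)-Q_l).\tag{1}$$

We call $\tau$ the *threshold*. An action is *clipped* at time $k$ if $g_k>\tau_k$, in which case its next update has no penalty.

**Definition 1 (admissible run).** A sequence $(Q_k)_{k\ge0}$ is an admissible run with error level $\varepsilon$ if

$$Q_{k+1}=\mathcal TQ_k-p_k+e_{k+1},\qquad 0\le p_k\le\alpha g_k,\qquad \|e_{k+1}\|\le\varepsilon.\tag{2}$$

The constraints on $p_k$ are the two conditions in Theorem 1 of Bellemare et al. (2016). They cover $\mathcal T$, $\mathcal T_{\rm AL}$ and $\mathcal T_{\rm clipAL}$. We allow $p_k$ to depend on the whole history.

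Let $\pi_k$ be a deterministic policy greedy for $Q_k$. Let $\mu_k$ be one greedy for $r+\gamma PV_k$, which is the lookahead policy analyzed by Zhang, Gan, and Tan.

**Definition 2 (worst-case loss).** The worst-case loss of an operator is the supremum of $\limsup_K\|V^*-V^{\pi_K}\|$ over finite MDPs with discount $\gamma$, initial functions $Q_0$, and error sequences bounded by $\varepsilon$.

We use the constants

$$H=\frac1{1-\gamma},\quad M=\frac1{1-\alpha},\quad A_n=\sum_{i=0}^{n-1}\alpha^i,\quad w_n=\frac{\alpha^n}{A_{n+1}},\quad \Lambda_N=\sum_{n=1}^{N-1}w_n,\quad \Lambda=\sum_{n\ge1}w_n.$$

Since $A_n/A_{n+1}=1-w_n$ and $w_n\le\frac1{n+1}$, we have $0\le\ln(A_{n+1}/A_n)-w_n\le\frac{w_n^2}{1-w_n}\le\frac1{n(n+1)}$ for $n\ge1$. Summing gives

$$\ln A_N-1\le\Lambda_N\le\ln A_N,\qquad \ln M-1\le\Lambda\le\ln M.\tag{3}$$

## 4 Performance Loss Bound of Gap-Increasing Operators

We first ask what can be guaranteed from admissibility alone (proof in Appendix A.1).

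**Theorem 1.** *For an admissible run, let $R=\|Q_0-Q^*\|$ and $\rho_K=\sum_{n=0}^{K-1}w_n\gamma^{K-1-n}$. Then for every $K\ge1$,*

$$\|V^*-V_K\|\le\varepsilon H(1+2\Lambda)+7R\rho_K,\tag{4}$$

$$\|V^*-V^{\pi_K}\|\le2\varepsilon H(H+\Lambda)+7R\rho_K+4RH\gamma^K.\tag{5}$$

*Moreover, $\|V^*-V^{\mu_K}\|$ is at most $\gamma$ times the right side of (5).*

Unlike Theorem 1 of Zhang, Gan, and Tan, these bounds contain no gaps from the run. Since $\rho_K\le K\max\{\alpha,\gamma\}^{K-1}$, the state values of every error-free run converge geometrically.

Clipping does not remove $\alpha$ from this rate in the worst case. Take two terminating actions whose rewards differ by $\Delta$, and give the better one an initial gap $g_0>0$ below the threshold. While positive, its gap equals $\alpha^kg_0-A_k\Delta$. For $\Delta=\alpha^Kg_0/(2M)$, the worse action is therefore still greedy at time $K$.

Letting $\alpha\to0$ in (5) recovers the classical asymptotic bound $2\varepsilon H^2$ for $\mathcal T$. AL does better. The next bound follows the last-policy analysis of Kozuno et al. (2022) and serves only as a baseline (proof in Appendix A.2).

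**Proposition 1.** *The worst-case loss of $\mathcal T_{\rm AL}$ is at most $2\varepsilon H^2(1-\alpha\gamma)$.*

Neither $\mathcal T$ nor $\mathcal T_{\rm AL}$ needs the term $\Lambda$. The following example shows how clipping produces it.

**Three-Action Staircase.** Let $\alpha=1/2$. Suppose that errors can place the unpenalized target of action $a_n$ anywhere in $[v_n-1,v_n]$, where $(v_0,v_1,v_2)=(0,1,\frac43)$. Under $\mathcal T$, action $a_0$ can never catch $a_2$. Under clipped AL the following can happen.

| Time | $Q(a_2)$ | $Q(a_1)$ | $Q(a_0)$ |
|---|---|---|---|
| $K-2$ | $4/3$ | clipped | not greedy |
| $K-1$ | $1/3$ | $1$ | clipped |
| $K$ | $\frac13-\frac12\cdot\frac23=0$ | $0$ | $0$ |

The brief lead of $a_1$ puts a penalty on $a_2$, which lets $a_0$ catch up. To turn this into a proof, we must use more steps and make each action cross the threshold at exactly the right time.

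## 5 Lower Bounds for Clipped Advantage Learning

### 5.1 Limiting Action Gaps

Let $G^*=V^*-Q^*$, and let $G_{\rm clipAL}=\liminf_kg_k$ along an error-free run. Theorem 2 of Zhang, Gan, and Tan places $G_{\rm clipAL}$ between $G^*$ and the AL gap $MG^*$. In fact only the endpoints occur (proof in Appendix A.2).

**Proposition 2.** *For each $(s,a)$, $G_{\rm clipAL}(s,a)$ equals $G^*(s,a)$ or $MG^*(s,a)$. If $MG^*(s,a)>(1-c)(V^*(s)-Q_l)$, then the action is clipped infinitely often and $G_{\rm clipAL}(s,a)=G^*(s,a)$.*

Such a gap repeatedly passes the threshold and returns to its Bellman value. Our constructions use the errors to schedule these returns.

### 5.2 Exact Worst-Case Loss

**Theorem 2.** *Fix $\alpha,\gamma,c,\eta\in(0,1)$, $Q_l\in\mathbb R$, $\varepsilon>0$ and an integer $N\ge1$. There is a finite deterministic MDP, with at most $N+1$ actions per state, with the following property. For every $Q_0$ there are errors bounded by $\varepsilon$ under which clipped AL satisfies, for infinitely many $K$,*

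$$\begin{aligned}\|V^*-V_K\|&\ge(1-\eta)\,\varepsilon H(1+2\Lambda_N),\\ \|V^*-V^{\pi_K}\|&\ge(1-\eta)\,2\varepsilon H(H+\Lambda_N),\\ \|V^*-V^{\mu_K}\|&\ge(1-\eta)\,2\gamma\varepsilon H(H+\Lambda_N).\end{aligned}$$

The proof is in Appendix A.3 and does not depend on how ties are broken. As $N\to\infty$ and $\eta\to0$, all three bounds match Theorem 1.

**Corollary 1.** *For every $c$ and $Q_l$, the worst-case loss of clipped AL is exactly $2\varepsilon H(H+\Lambda)$. No operator satisfying (2) with the same $\alpha$ has a larger worst-case loss.*

| $\gamma$ | $\alpha$ | $\Lambda$ | $\mathcal T_{\rm AL}$ (at most) | $\mathcal T$ (at most) | $\mathcal T_{\rm clipAL}$ |
|---|---|---|---|---|---|
| 0.99 | 0.9 | 2.01 | 2180 | 20000 | 20402 |
| 0.99 | 0.99 | 4.21 | 398 | 20000 | 20841 |
| 0.9 | 0.99 | 4.21 | 21.8 | 200 | 284 |

*Table 1: Worst-case loss divided by $\varepsilon$, computed from the formulas and rounded.*

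At common parameter values, clipping gives up the entire worst-case gain of AL and adds a smaller excess. The excess matters more for the value estimate. At $\alpha=0.9$, the worst asymptotic value error of clipped AL is about five times the bound $\varepsilon H$ for $\mathcal T$.

### 5.3 Balance between Discounting and the Number of Actions

The staircase uses many actions at one state. With only $m$ actions, it can be spread over a tree. Each level then joins $m$ descents and discounts them by $\gamma$, which suggests that the product $\gamma m$ decides the outcome. The next theorem confirms this (proof in Appendix A.4).

**Theorem 3.** *Fix $\gamma$, $c$, $Q_l$, $\varepsilon>0$ and $m\ge2$. As $\alpha\to1$, the worst-case loss of clipped AL over MDPs with at most $m$ actions per state is*

$$\begin{cases}\Theta(\varepsilon),&\gamma m<1,\\ \Theta(\varepsilon\ln\ln M),&\gamma m=1,\\ \Theta\big(\varepsilon\,(\ln M)^{\ln(\gamma m)/\ln m}\big),&\gamma m>1.\end{cases}$$

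*The constants depend only on $\gamma$ and $m$. The upper bounds hold for all admissible runs, and the lower bounds use deterministic MDPs.*

## 6 Conclusion

Clipped AL lies between the Bellman operator and AL at every single update, yet its worst-case loss under bounded errors exceeds that of both. We computed this loss exactly and showed that it is the largest in the family of Bellemare et al. An ordering of error-free action gaps therefore does not imply an ordering of robustness.

Our examples choose the rewards so that the thresholds have a suitable size relative to $\varepsilon$. We have not determined the worst case for a prescribed reward range, or under independent noise.

## A Theorem Proofs

### A.1 Proof of Theorem 1

For $1\le n\le K+1$, define the suffix average $\bar V_K^n=A_n^{-1}\sum_{i=0}^{n-1}\alpha^iV_{K-i}$. Write $g_k^\pi(s)=g_k(s,\pi(s))$. Since penalties are nonnegative,

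$$V_k\le\mathcal T_{\pi_k}V_{k-1}+\varepsilon.\tag{6}$$

For any deterministic $\pi$, (2) gives $g_k^\pi\le V_k-\mathcal T_\pi V_{k-1}+\varepsilon+\alpha g_{k-1}^\pi$. Unrolling $n$ steps and using $g_K^\pi\ge0$, we obtain

$$\bar V_K^n\ge\mathcal T_\pi\bar V_{K-1}^n-\varepsilon-\frac{\alpha^n}{A_n}g_{K-n}^\pi,\qquad1\le n\le K.\tag{7}$$

**The full average.** Apply (7) with $n=K$ and an optimal policy $\pi^*$, for which $g_0^{\pi^*}\le2R$. Let $\sigma_K=\max\sum_{i=0}^{K-1}\alpha^i(V^*-V_{K-i})$, with $\sigma_0=0$. Separating the term $V_0$ from $\bar V^K_{K-1}$ gives

$$\sigma_K\le\gamma\sigma_{K-1}+3R\alpha^{K-1}+\varepsilon A_K.$$

Hence $\sigma_K\le\varepsilon HA_K+3R\sum_{n<K}\alpha^n\gamma^{K-1-n}$, and so

$$V^*-\bar V_K^K\le\varepsilon H+3R\min\{1,\rho_K\}.\tag{8}$$

**An iterate against its successors.** Let $D_K^n=\max(V_{K-n}-\bar V_K^n)$. For $K>n$, use (7) with $\pi=\pi_{K-n}$, so that its last term vanishes. Subtracting from (6) at time $K-n$ gives $D_K^n\le\gamma D_{K-1}^n+2\varepsilon$. By (8), $D_n^n\le\varepsilon H+4R$. Therefore

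$$D_K^n\le2\varepsilon H+4R\gamma^{K-n},\qquad 1\le n\le K.\tag{9}$$

**The last iterate.** The averages satisfy $\bar V_K^1=V_K$ and

$$\bar V_K^{n+1}-\bar V_K^n=w_n\,(V_{K-n}-\bar V_K^n).\tag{10}$$

Summing over $1\le n<K$ and using (9) yields $\bar V_K^K-V_K\le2\varepsilon H\Lambda+4R\rho_K$. With (8), this bounds $V^*-V_K$ as required. In the other direction, (6) gives $V_K-V^*\le\varepsilon H+R\gamma^K$, and $\gamma^K\le\rho_K$. This proves (4).

**The policies.** By (6) and (9),

$$V_K-\mathcal T_{\pi_K}V_K\le\varepsilon+\gamma D_K^1\le b_K:=\varepsilon+2\gamma\varepsilon H+4R\gamma^K.$$

Applying $(I-\gamma P_{\pi_K})^{-1}$ gives

$$V^{\pi_K}\ge V_K-Hb_K.\tag{11}$$

Now (5) follows from (4) and $1+\gamma H=H$.

Since $\mathcal T_{\mu_K}V_K\ge\mathcal T_{\pi_K}V_K$, inequality (11) also holds for $\mu_K$. Applying $\mathcal T_{\mu_K}$ to it gives

$$V^{\mu_K}\ge\mathcal T_{\pi^*}V_K-\gamma Hb_K\ge V^*-\gamma\big(\|V^*-V_K\|+Hb_K\big).\qquad\square$$

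### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Set $U_{-1}=V_0$, $W_k=(1-\alpha)Q_k+\alpha U_{k-1}$ and $U_k=\max_aW_k=(1-\alpha)V_k+\alpha U_{k-1}$. Then $\pi_k$ is greedy for $W_k$. Substituting the AL update shows that $\bar e_k=W_k-r-\gamma PU_{k-1}$ satisfies

$$\bar e_{k+1}=\alpha\bar e_k+(1-\alpha)e_{k+1}.$$

Thus $\limsup\|\bar e_k\|\le\varepsilon$ and $\limsup\|\bar e_{k+1}-\bar e_k\|\le2(1-\alpha)\varepsilon$. Because $W_{k+1}=\mathcal TW_k+\bar e_{k+1}$, contraction gives

$$\limsup\|V^*-U_k\|\le\varepsilon H,\qquad\limsup\|U_k-U_{k-1}\|\le2(1-\alpha)\varepsilon H.$$

Finally, $U_k-\mathcal T_{\pi_k}U_k\le\|\bar e_k\|+\gamma\|U_k-U_{k-1}\|$. As in (11), the asymptotic loss is at most $2\varepsilon H+2\gamma(1-\alpha)\varepsilon H^2=2\varepsilon H^2(1-\alpha\gamma)$. $\square$

*Proof of Proposition 2.* By Theorem 1, $V_k\to V^*$. Hence $g_{k+1}=G^*+o(1)+\alpha g_k\mathbb I[g_k\le\tau_k]$. If the action is clipped infinitely often, then $\liminf g_k=G^*$. Otherwise $g_k\to MG^*$, and this limit is at most $\lim\tau_k=(1-c)(V^*-Q_l)$. $\square$

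### A.3 Proof of Theorem 2

We begin with three lemmas, which are also used for Theorem 3.

**Lemma 1 (normalization).** *Consider a run of clipped AL with a state-dependent level $Q_l(s)$, and let $\sigma>0$. For any constant level $Q_l$, a change of rewards gives a run with the same greedy and lookahead policies, in which all errors, gaps, value errors and losses are multiplied by $\sigma$. The correspondence is a bijection on initial functions.*

*Proof.* Put $f(s)=Q_l-\sigma Q_l(s)$, $r'=\sigma r+f-\gamma Pf$ and $Q_k'=\sigma Q_k+f$. Gaps and thresholds are multiplied by $\sigma$. Bellman targets and policy values are multiplied by $\sigma$ and shifted by $f$. $\square$

We may therefore choose the unit freely, and prescribe the threshold of each state at one value of $V(s)$.

**Lemma 2 (restart).** *Suppose each state has a unique optimal action. From any $Q$, errors of any positive size can bring clipped AL in finitely many steps to $V=V^*$, with the optimal actions greedy.*

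*Proof.* Use zero errors. Then $V_k\to V^*$ and $Q_{k+1}\le r+\gamma PV_k\to Q^*$, so eventually only optimal actions are greedy. At one late step, give all actions of each state the same small error, chosen so that $V=V^*$. $\square$

Call $o_k=r+\gamma PV_{k-1}+e_k$ the *offer* of an action. Its gap obeys

$$g_k=V_k-o_k+\alpha g_{k-1}\mathbb I[g_{k-1}\le\tau_{k-1}].\tag{12}$$

We will plan the values and offers in advance, relative to a final time $K$. Suppose the numbers produced by (12) are nonnegative, and at each state and time one of them is zero. Then, by induction on time, the actual run follows the plan.

An action at state $s$ *waits until time $t$* if the following conditions hold for $k\le t$.

- Its offer is $v-u_k$, where $v$ is constant and we are free to choose the controls $u_k\in[0,1]$.
- The numbers $d_k=V_k(s)-v$ are positive and satisfy $0\le d_{k-1}-d_k\le1$.
- There is an initial *rest phase* in which $V_k(s)$ is constant. We denote the values of $d_k$ and $\tau_k$ there by $d$ and $\tau$.

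The gap of a waiting action is positive under all controls, and its threshold is nonincreasing.

**Lemma 3 (timing).** *Consider finitely many waiting actions with separate controls. Their plans and deadlines are fixed relative to $K$, and their rest phases extend back to a given time, at which their gaps are arbitrary nonnegative numbers. Suppose each has $0<\tau\le M$, and all but at most one have $d(d+1)\le\tau$. Then there are arbitrarily large $K$, and controls, such that every action is clipped at its deadline.*

*Proof.* **Step 1: working backward.** Fix one action, and extend its rest phase indefinitely into the past. We show that for every $k\le t$ there is $j<k$ such that suitable controls turn a clip at $j$ into a clip at $k$.

After a clip at $j$, and up to and including the next clip, the gap equals

$$\hat g_i=\sum_{n=j+1}^i\alpha^{i-n}(d_n+u_n).$$

Write $\underline g_i^j$ and $\overline g_i^j$ for this sum with $u\equiv0$ and $u\equiv1$. Since $\tau_i\le\tau_{i-1}$, $(1-\alpha)\tau_i\le1$ and $d_i>0$,

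$$\hat g_{i-1}\ge\tau_{i-1}\ \text{ and }\ u_i=1\quad\Longrightarrow\quad\hat g_i>\tau_i.\tag{13}$$

Let $j<k$ be the largest index with $\overline g_k^j>\tau_k$. It exists because $\overline g_k^j\ge A_{k-j}(1+d_k)$, which exceeds $M$ when $k-j$ is large. If $j=k-1$, take $u_k=1$. Assume now that $j<k-1$.

We claim that $\underline g_i^j\le\tau_i$ for $j<i<k$. Otherwise, $d_{n+1}+1\ge d_n$ gives $\overline g_{i+1}^{j+1}\ge\underline g_i^j>\tau_{i+1}$. Then (13) gives $\overline g_k^{j+1}>\tau_k$, contradicting the choice of $j$.

Take $u_i=\min\{1,\max\{0,i-\theta\}\}$ with $\theta\in[j,k-1]$, so that $u_k=1$. If $\overline g^j_{k-1}\le\tau_{k-1}$, choose $\theta=j$. Otherwise, by continuity, choose $\theta$ with $\hat g_{k-1}=\tau_{k-1}$. In both cases $\hat g_{k-1}\le\tau_{k-1}$ and $\hat g_k>\tau_k$.

No clip occurs at a time $j<i<k-1$. If $u_i=0$, then $\hat g_i=\underline g_i^j\le\tau_i$. If $u_i>0$, all later controls equal $1$, so $\hat g_i>\tau_i$ would force $\hat g_{k-1}>\tau_{k-1}$ by (13).

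Repeating this argument backward from the deadline, we reach a time $K-n_0$ in the rest phase from which a clip can be carried to the deadline. The offset $n_0$ depends on the action but not on $K$.

**Step 2: the rest phase.** Let $q\ge1$ be least with $A_q(d+1)>\tau$. With $u\equiv1$, the action is eventually clipped from any initial gap, and is then clipped every $q$ steps.

If $d(d+1)\le\tau$, then $A_qd\le\big(1+\frac{\tau}{d+1}\big)d\le\tau$. So the constant control $u=\tau/A_q-d$ lies in $[0,1)$. It brings the gap to exactly $\tau$ after $q$ steps, and gives a clip after $q+1$ steps. Every large integer is a sum of $q$'s and $(q+1)$'s, so such an action can be clipped at any sufficiently late time.

**Step 3: choosing $K$.** If there is an exceptional action, choose $K$ so that its time $K-n_0$ is one of its infinitely many clip times under $u\equiv1$. For $K$ large, Step 2 clips every other action at its own time $K-n_0$. Step 1 completes the schedule. $\square$

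*Proof of Theorem 2.* **The MDP.** For an integer $\ell\ge1$, put

$$\varepsilon_0=\frac1{2\sum_{i=0}^{\ell}\gamma^i},\qquad\zeta=\varepsilon_0-\frac{1-\gamma}2>0,\qquad v_n=\sum_{i=0}^{n-1}w_i.$$

Thus $v_0=0$ and $v_n=1+\Lambda_n$ for $n\ge1$. As $\ell\to\infty$ we have $\zeta\to0$, and we assume $\zeta<\gamma$. We work with error level $\varepsilon_0$ and rescale at the end.

A *tail* is a private path of $\ell$ states followed by an absorbing state. Each of these has one action, with reward zero. The other states are listed below. States $y'$ and $z$ are needed only for the lookahead policy.

| State | Action | Reward | Leads to |
|---|---|---|---|
| $x$ | $a_n$, $1\le n\le N$ | $v_n-\frac12$ | a tail |
| $x$ | $a_0$ | $-\frac12$ | $y$ |
| $y$ | exit | $0$ | a tail |
| $y$ | loop | $-1$ | $y$ |
| $y'$ | exit | $0$ | a tail |
| $y'$ | loop | $2\varepsilon_0-1$ | $y'$ |
| $z$ | left | $0$ | $x$ |
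| $z$ | right | $\zeta-\frac\gamma2$ | $y'$ |

The unique optimal actions are $a_N$, the two exits, and left. In particular, $V^*(x)=v_N-\frac12$ and $V^*(z)=\gamma V^*(x)$.

Choose any $\tau\in[A_N,M]$. By Lemma 1, we may let the threshold at $x$ be $\tau$ when $V(x)=v_N$, and the threshold at $y$ be $1$ when $V(y)=\frac12$. By Lemma 2, it suffices to produce one time $K$ as in the theorem after a restart, and then repeat.

**Signals.** The absorbing states receive no errors and keep value zero. For an action with a tail, number the state-action pairs along the path $0,\dots,\ell$, starting with the action itself. Give pair $i$ the error $2\varepsilon_0\xi_k$ at time $k-i$. The action's offer at time $k$ is then its reward plus $\xi_k$. In this way we can realize any sequence of *signals* $\xi_k\in[-\frac12,\frac12]$.

Before time $K$, the loop at $y$ receives no errors. Its offer is at most $-1+\frac\gamma2<-\frac12$, so exit stays greedy and $V_k(y)$ equals the exit signal. We can therefore give $a_0$ any signal too, by setting $V_{k-1}(y)=\xi_k$ and $e_k(x,a_0)=(1-\gamma)\xi_k$.

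Signals are prepared at most $\ell+1$ steps ahead. After a restart they are zero until the prescribed ones arrive, and the optimal actions stay greedy meanwhile. From then on, each $a_n$ has offer $v_n-u_k$ with its own free control $u_k\in[0,1]$.

**The staircase.** We plan $V_k(x)=v_N$ for $k\le K-N$, and $V_{K-n}(x)=v_n$ for $0\le n\le N$. The actions are controlled as follows.

- Action $a_N$ uses $u=0$ through time $K-N$.
- For $n<N$, action $a_n$ waits until time $K-n-1$ and is clipped then. At time $K-n$ it uses $u=0$, so its value is $v_n$.
- After time $K-n$, action $a_n$ uses $u=1$.

We check the hypotheses of Lemma 3. The planned value falls by at most $1$ per step, since $w_n\le1$. For $1\le n<N$, (3) gives $d=v_N-v_n\le\Lambda_N\le\ln\tau$. Hence

$$d(d+1)\le1+d+\tfrac{d^2}2+\tfrac{d^3}6\le\exp(d)\le\tau.$$

Action $a_0$ is the permitted exception. So all the required clips can be arranged.

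It remains to check $a_n$ after its turn. As long as it is not clipped, (12) gives

$$g_{K-j}(x,a_n)=\sum_{i=j}^{n-1}\alpha^{i-j}(1-v_n+v_i),\qquad0\le j<n.\tag{14}$$

For $j=0$ this is zero, because

$$\sum_{i=0}^{n-1}\alpha^i(v_n-v_i)=\sum_{i=0}^{n-1}w_iA_{i+1}=A_n.$$

The factors $1-v_n+v_i$ increase with $i$, so the negative terms come first. Since the full sum is zero, every sum in (14) is nonnegative. Also $v_N-v_n\le A_N-A_n$, because $w_i\le\alpha^i$. Therefore

$$g_{K-j}(x,a_n)\le A_n-(v_n-v_j)\le A_N-(v_N-v_j)\le\tau-(1-c)(v_N-v_j).$$

The last expression is the threshold at time $K-j$. So $a_n$ is indeed not clipped, and the run follows the plan.

**The final step.** At time $K$, raise the error of $a_0$ from $\frac{1-\gamma}2$ to $\varepsilon_0$. Then $a_0$ is the unique greedy action at $x$, and $V_K(x)=\zeta$.

The last signal of $a_0$ is $\frac12$, so $V_{K-1}(y)=\frac12$. The loop at $y$ then has gap greater than $1$ and is clipped at time $K-1$. At time $K$, give it error $\varepsilon_0$, and give exit the signal $-\frac12$. The loop has value $-\frac12+\zeta$ and is the unique greedy action. Hence

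$$V^*(x)-V_K(x)=\tfrac12+\Lambda_N-\zeta,\qquad V^*(x)-V^{\pi_K}(x)=v_N+\gamma H=H+\Lambda_N.$$

**The lookahead policy.** At $y'$, give the loop no errors. Give exit the signal $\frac12$ through time $K$, and prepare the signal $-\frac12$ for time $K+1$. Then exit stays greedy and $V_K(y')=\frac12$.

The lookahead values at $y'$ are $\varepsilon_0-\frac12$ for exit and $\varepsilon_0-\frac12+\zeta$ for loop. At $z$ they are $\gamma\zeta$ for left and $\zeta$ for right. So $\mu_K$ goes right and then loops, and

$$V^*(z)-V^{\mu_K}(z)=\gamma(H+\Lambda_N)-\zeta(1+2\gamma H).$$

Finally, apply Lemma 1 with $\sigma=\varepsilon/\varepsilon_0$. As $\ell\to\infty$, $\sigma\to2\varepsilon H$ and $\zeta\to0$, which gives all three bounds. $\square$

**Remark.** Zhang, Gan, and Tan intend $Q_l$ to be a lower bound on the iterates. For $c\ge2/3$ and $Q_0=Q^*$, this holds in our example up to the first time $K$, which can be arbitrarily late. In normalized units,

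$$Q_k(x,\cdot)\ge-1-\tau\ge v_N-\frac{\tau}{1-c}=Q_l(x),\qquad Q_k(y,\cdot)\ge-\frac52\ge\frac12-\frac1{1-c}=Q_l(y).$$

At the other states the iterates are bounded, and the level can be taken as low as needed.

### A.4 Proof of Theorem 3

**Upper bound.** For an admissible run and $1\le i\le j$, define

$$\Phi(i,j)=\limsup_K\,\max(V_{K-j}-\bar V_K^i).$$

Let $B_0=2\varepsilon H$ and $B_{h+1}=m(2\varepsilon+\gamma B_h)$. We show by induction on $h$ that

$$\Phi(i,j)\le B_h+2\varepsilon H\gamma^h(\Lambda_j-\Lambda_i).\tag{15}$$

The case $h=0$ follows from (9) and (10).

Assume (15) for $h$, and fix $i_0\le j_0$ and $\eta>0$. Put $\beta=2\varepsilon+\gamma B_h+\eta$ and $\nu=2\varepsilon H\gamma^{h+1}$. For large $K$ and any state $s$, write $X_n=V_{K-n}(s)$, $Y_n=\bar V_K^n(s)$ and $a_n=\pi_{K-n}(s)$.

Suppose $i_0\le i\le j\le j_0$ and $a_i=a_j$. Combine (6) at time $K-j$ with (7) for $n=i$ and $\pi=\pi_{K-i}$. The rewards cancel, and the induction hypothesis gives

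$$X_j-Y_i\le2\varepsilon+\gamma\max(V_{K-1-j}-\bar V_{K-1}^i)\le\beta+\nu(\Lambda_j-\Lambda_i).\tag{16}$$

Let $m_j$ be the number of distinct actions among $a_{i_0},\dots,a_j$. We prove by induction on $j$ that

$$X_j\le Y_{i_0}+m_j\beta+\nu(\Lambda_j-\Lambda_{i_0}).$$

Let $i\ge i_0$ be the first index with $a_i=a_j$. If $i=i_0$, apply (16). Otherwise $m_{i-1}\le m_j-1$, and $Y_i$ is a convex combination of $Y_{i_0},X_{i_0},\dots,X_{i-1}$. Hence

$$Y_i\le Y_{i_0}+(m_j-1)\beta+\nu(\Lambda_i-\Lambda_{i_0}),$$

and adding (16) proves the claim. Since $m_j\le m$ and $\eta$ is arbitrary, (15) holds for $h+1$.

Taking $i=1$ in (15) and averaging over $j$ gives $\limsup_K\max(\bar V_K^n-V_K)\le B_h+2\varepsilon H\gamma^h\Lambda$ for every $n$. The values $V_k$ are bounded, so $\sup_{K\ge n}\|\bar V_K^K-\bar V_K^n\|\to0$ as $n\to\infty$. With (8) and (11), we obtain

$$\limsup_K\|V^*-V^{\pi_K}\|\le2\varepsilon H^2+B_h+2\varepsilon H\gamma^h\Lambda.$$

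Here $B_h=2\varepsilon H(\gamma m)^h+2\varepsilon m\sum_{i<h}(\gamma m)^i$. For large $M$, choose $h=\lceil\log_m\ln M\rceil$, so that $\Lambda\le m^h$ by (3). The loss is then $O\big(\varepsilon\sum_{i\le h}(\gamma m)^i\big)$, which has the stated order in each case.

**Lower bound.** By Lemma 1, we may take $\varepsilon=2$. Set $L_0=0$, $T_0=1$ and, for $h\ge1$,

$$L_h=m-1+\gamma mL_{h-1},\qquad C_h=2m^h,\qquad T_h=C_h^{m-1}T_{h-1}^m.$$

Then $L_h\le m^h-1$ and

$$\ln T_h=(m-1)\sum_{i=1}^hm^{h-i}\ln C_i\le m^h\ln(2m^2).$$

For large $M$, let $J\ge1$ be the largest integer with $2(2m^2)^{m^J}\le M$. Then $J=\log_m\ln M+O(1)$, and

$$T_J\le M/2,\qquad L_J(L_J+1)\le M/2,\qquad\alpha^{T_J}\ge1-T_J/M\ge\tfrac12.\tag{17}$$

*The MDP.* Take a complete $m$-ary tree of height $J$. Its leaves are absorbing, with one action and zero reward. At a node of height $h\ge1$, action $i\in\{1,\dots,m\}$ leads to child $i$ and has reward

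$$r_i=-(i-1)(1+\gamma L_{h-1}).$$

Thus $V^*=0$, and action $1$ is the unique optimal action. Let every threshold equal $M$ when the state's value is $0$. We start from the configuration of Lemma 2, and give the leaves no errors.

*The planned values.* Assign each node an integer $\lambda$, with $\lambda=1$ at the root. If a node has height $h$ and parameter $\lambda$, its child $i$ has parameter $\lambda_i=(C_hT_{h-1})^{m-i}\lambda$. Since $T_{h-1}\lambda_1=T_h\lambda$, every node satisfies $T_h\lambda\le T_J$.

For an integer $n\ge0$, let $i(n)$ be the least $i$ with $n\ge\lambda_i$, or $m$ if there is none. Define

$$F_{0,\lambda}=0,\qquad F_{h,\lambda}(n)=r_{i(n)}+\gamma F_{h-1,\lambda_{i(n)}}(n).$$

By induction on $h$, the function $F=F_{h,\lambda}$ satisfies

$$F(n)=-L_h\ \text{ for }n\le\lambda,\qquad F(n)=0\ \text{ for }n\ge T_h\lambda,\qquad0\le F(n+1)-F(n)\le1.$$

The first two properties follow by substitution. The third is inherited from the child wherever $i(n)$ is constant. At a boundary, $F(\lambda_i)=r_i-\gamma L_{h-1}$ and $F(\lambda_i-1)=r_{i+1}=F(\lambda_i)-1$, because $\lambda_i-1\ge T_{h-1}\lambda_{i+1}$.

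For a node of depth $j$, call time $K-j-n$ its *countdown* $n$. The node's offers at countdown $n$ use its children's values at their countdown $n$. We plan for it to have value $F(n)$ and greedy action $i(n)$. Its values after countdown $0$ do not affect the root by time $K$.

*Before and during an action's turn.* An action $i\ge2$ waits until countdown $\lambda_{i-1}$. Up to then its child has value $0$, so the error $-u$ gives the offer $r_i-u$. Moreover, $F(n)-r_i\ge1$, and the rest value is $d=-r_i\le L_J$. By (17) and Lemma 3, all these actions can be clipped at their deadlines.

While $i(n)=i$, action $i$ receives no error. It has no penalty either, since one step earlier it was clipped or greedy. Its value is therefore $F(n)$.

*After an action's turn.* For $i<m$ and $n<\lambda_i$, give action $i$ the error $-2$. Its child has value $-L_{h-1}$, so its offer is $r_{i+1}-1$. As long as it is not clipped, its gap at countdown $n$ is

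$$\sum_{j=n}^{\lambda_i-1}\alpha^{j-n}\big(F(j)-r_{i+1}+1\big).$$

Put $t=T_{h-1}\lambda_{i+1}$, so that $\lambda_i=C_ht$. The bracket equals $1$ for $j\ge t$ and lies in $[-L_h,1]$ for $j<t$. The gap is thus positive for $n\ge t$. For $n<t$, (17) bounds it below by

$$\tfrac12(C_h-1)t-L_ht>0.$$

The gap is at most $T_J\le M-L_J$, which is at most the threshold. So the action is not clipped, and the run follows the plan.

*The loss.* At time $K$, action $m$ is the unique greedy action at the root. The loss there is at least

$$-r_m=(m-1)(1+\gamma L_{J-1})\ge\frac{L_J}2=\frac{m-1}2\sum_{i<J}(\gamma m)^i.$$

By Lemma 2, this can be repeated infinitely often. Since $J=\log_m\ln M+O(1)$, it matches the upper bound in all three cases. $\square$
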